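# GlobalDA: globally minimal decision-based attacks beyond the radius of curvature

Claude

*Autonomous unpublished manuscript*

## Abstract

Geometric decision-based attacks follow estimated normals of the decision boundary. We ask when labels suffice to find the *globally* smallest adversarial perturbation, even if the input is farther from the boundary than its radius of curvature. Suppose that an input in $\mathbb R^d$ lies within distance $r$ of a $C^2$ boundary with tangent balls of radius $1/S$ on both sides. Suppose that the principal curvatures satisfy $|\sum_i\kappa_i|\le H$ and $\sum_i\kappa_i^2\le S^2$ everywhere, and put

$$K=\max\{1,\ rH,\ r^2S^2\}.$$

Given $r,H,S$, our attack comes within $\varepsilon r$ of the minimal $\ell_2$ norm with $d\,\varepsilon^{-O(K)}$ label queries. It needs neither convexity nor an adversarial starting point, and it tolerates arbitrary labels in a band whose width does not depend on $d$. The exponent is optimal up to an absolute constant. Whenever $rH$, $rS$ and $d/K^2$ exceed an absolute constant and $\varepsilon\le K^{-2}$, every attack needs $\Omega(d+\varepsilon^{-\Omega(K)})$ queries.

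## 1. Introduction

An adversarial attack gives an upper bound on the robustness of a classifier. It measures that robustness only if no much smaller perturbation exists. This is difficult to guarantee in the decision-based setting, where each query returns just a label.

Rahmati, Moosavi-Dezfooli, Frossard and Dai [1] built their attack, GeoDA, on the observation that the decision boundaries of deep networks have small mean curvature. GeoDA estimates the normal at a boundary point, searches from the input along that normal, and repeats. Its convergence analysis assumes $\kappa r<1$, where $1/\kappa$ is the radius of the balls that can touch the boundary without crossing it (the *reach*). The nearest boundary point is then unique. Beyond the reach there may be many local minima, or a continuum of global ones, and following normals need not lead to the best.

In this paper we find the exponent of the query complexity in that regime, up to a constant factor. Our contributions are the following.

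- **A global attack.** Under the curvature bounds above, $d\,\varepsilon^{-O(K)}$ queries find a perturbation within $\varepsilon r$ of the global $\ell_2$ minimum (Theorem 1). The curved directions may change from point to point, and $\kappa r$ may exceed one.

- **Matching exponents.** When $rH$, $rS$ and $d/K^2$ exceed a constant and $\varepsilon\le K^{-2}$, every attack needs $\varepsilon^{-\Omega(K)}$ queries (Theorem 3). Each of the two curvature terms is therefore necessary even when the other is bounded. In particular, small mean curvature alone does not suffice.

- **Geometry and other threat models.** Under the same curvature bounds, the set of minimal perturbations has box dimension $O(K)$ in every ambient dimension (Corollary 1). For any convex threat set of $\ell_2$ radius $r$ that contains an adversarial point, $d\,e^{O(K/\varepsilon^4)}$ queries find an adversarial point within $\ell_2$ distance $\varepsilon r$ of the set (Theorem 2).

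## 2. Related work

Our attack uses the normal estimator of GeoDA [1], which is closely related to those of qFool [2] and HopSkipJump [3]. The analyses of HopSkipJump and OPT [4] concern stationary points. Later attacks adapt their search paths to curvature [5], and recent theory relates sign-flipping attacks to the sign of the gradient [6]. Global guarantees are known for linear and convex decision regions [7, 8]. Głuch and Urbanke [9] derive query lower bounds from the entropy of decision boundaries.

Fawzi et al. [10] introduced the tangent-ball notion of curvature for classifiers. They show that a random $m$-dimensional subspace loses a factor of order $\sqrt{d/m}$ when $\kappa r\lesssim m/d$. Measurements in [11] indicate that boundaries are appreciably curved in only a few directions, which motivates bounding sums of curvatures. Georgiev et al. [12] study decision boundaries through heat diffusion.

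General smooth global optimization needs $\varepsilon^{-\Omega(d)}$ evaluations, by the hidden-bump argument [13] that also underlies our lower bounds. The closest analogue of our upper bound that we know is due to Vavasis [14]. For quadratic programs, he replaces $d$ in the exponent by the number of negative eigenvalues of a fixed, known matrix. Yue et al. [15] use sums of Hessian singular values to improve zeroth-order bounds for convex problems and stationary points.

We borrow three further ideas. Smoothing a signed distance moves its zero set approximately by mean curvature [16]. The cost of shifting a Gaussian does not depend on dimension, as in randomized smoothing [17]. Interpolating between Gaussian vectors along a circle is the Maurey–Pisier method [18].

## 3. Problem statement

We write $|\cdot|$ for the Euclidean norm. The letters $C,c$ denote positive absolute constants that may change between occurrences.

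Let $\hat k$ be a classifier on $\mathbb R^d$ and $x$ an input. A query at any $y\in\mathbb R^d$ returns $q(y)=1$ if $\hat k(y)\ne\hat k(x)$, and $q(y)=-1$ otherwise. Points with $q(y)=1$ are *adversarial*, and

$$r^*=\inf\{|y-x|:q(y)=1\}.$$

**Definition.** A closed set $\mathcal A$ is *$(H,S)$-regular* if its boundary $\mathcal B$ is a nonempty $C^2$ hypersurface and the following hold at every $z\in\mathcal B$.

1. For a unit normal $w(z)$, the open balls of radius $1/S$ centered at $z+w(z)/S$ and $z-w(z)/S$ lie in $\mathcal A$ and in its complement, respectively.
2. The principal curvatures satisfy $|\sum_i\kappa_i|\le H$ and $\sum_i\kappa_i^2\le S^2$.

The first condition says that $\kappa\le S$ in the sense of [10]. The mean curvature $\sum_i\kappa_i$ is not divided by $d-1$, and curvatures of opposite signs may cancel in it. Regularity is preserved when $H$ or $S$ is increased. A bound on $K$ neither implies nor follows from $\kappa r<1$.

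Let $s$ be the signed distance to $\mathcal B$, positive inside $\mathcal A$.

**Assumption.** There are an $(H,S)$-regular set and a width $\zeta\ge0$ such that

$$q(y)=\operatorname{sign}s(y)\quad\text{whenever }|s(y)|>\zeta. \tag{1}$$

The actual boundary may thus be nonsmooth, provided that it stays within $\zeta$ of a regular one. The attacker knows $H$, $S$ and a radius $r$. For $R>0$, we set

$$K_R=\max\{1,RH,R^2S^2\},\qquad K=K_r.$$

## 4. The estimator

In this section the unit of length is $r$, so that $\mathcal A$ is $(K,\sqrt K)$-regular. We construct an estimator that returns the normal at *any prescribed nearby point* of a slightly displaced boundary, with a probability bounded below independently of $d$.

**Smoothed boundary.** Let $\psi$ be the odd $C^2$ function whose derivative, for $u\ge0$, is

$$\psi'(u)=1-3b^2+2b^3,\qquad b=\min\{1,(4\sqrt K u-1)_+\}.$$

It is the identity for $|u|\le1/(4\sqrt K)$ and is constant for $u\ge1/(2\sqrt K)$. Define

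$$g=\psi\circ s,\qquad g_t(v)=\mathbb E\,g(v+\sqrt t\,\xi),\qquad \mathcal B_t=\{v:g_t(v)=0\},$$

where $\xi\sim\mathcal N(0,I)$. These objects appear only in the analysis. By (1), $q=\operatorname{sign}g$ wherever $|g|>\zeta$.

**Lemma 1.** *The function $g$ is $C^2$, with $|\nabla g|\le1$, $\|\nabla^2g\|_F\le8\sqrt K$ and $|\Delta g|\le8K$. Moreover, $|\nabla g|=1$ wherever $|g|\le1/(4\sqrt K)$. For all $v$, $t>0$ and $Y\sim\mathcal N(v,tI)$:*

*(a) The normals satisfy*
$$|\nabla g_t(v)-\nabla g(v)|\le8K\sqrt t,\qquad \mathbb E|\nabla g(Y)-\nabla g_t(v)|^2\le64Kt.$$

*(b) The linearization errors satisfy*
$$\|g(Y)-g_t(v)-\langle\nabla g_t(v),Y-v\rangle\|_{L^2}\le8\sqrt K\,t,$$
$$\|g(Y)-g(v)-\langle\nabla g(v),Y-v\rangle\|_{L^2}\le20Kt.$$

*(c) If $Kt\le1/400$, then $|\nabla g_t|>1/2$ on $\mathcal B_t$, and the Hausdorff distance between $\mathcal B_t$ and $\mathcal B$ is at most $8Kt$.*

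*Proof.* See Appendix A. ∎

The bias bound in (a) is $\sqrt K$ times the fluctuation bound. Aiming at normals of $\mathcal B_t$, rather than of $\mathcal B$, removes this bias. This is how we obtain the exponent $K$ instead of $K^2$.

**Estimation at a random boundary point.** For $0<\alpha\le1/300$, put $t=\alpha^2/K$ and $\sigma=\alpha^3/K$.

> **Algorithm 1: Probe$(p,\alpha)$**
>
> 1. Draw independent $Y_1,Y_2,Y_3\sim\mathcal N(p,tI)$. Abort unless $q(Y_1)=1$ and $q(Y_2)=-1$.
> 2. Consider the arc from $Y_1$ to $Y_2$ given by
> $$Y(\theta)=\sum_{i=1}^3\beta_i(\theta)Y_i,\qquad \beta_i(\theta)=\tfrac13+\tfrac23\cos\left(\theta-\tfrac{2\pi i}3\right),\qquad \tfrac{2\pi}3\le\theta\le\tfrac{4\pi}3.$$
> Bisect the parameter interval $\lceil\log_2(600\sqrt{dK}/\alpha^5)\rceil$ times, keeping endpoints with opposite labels. Let $b$ be the final adversarial endpoint.
> 3. Draw $N=\lceil d/\alpha^2\rceil$ independent vectors $\xi_i\sim\mathcal N(0,I)$. Return
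> $$\hat w=\bar\mu/|\bar\mu|,\qquad \bar\mu=\frac1N\sum_{i=1}^N q(b+\sigma\xi_i)\,\xi_i.$$

Step 3 is the estimator of [1]. The arc in step 2 is chosen so that $Y(\theta)$ has the same Gaussian law for every $\theta$. Along a straight segment the variance would change, and the bias would return. Probe makes $O(d/\alpha^2+\log K)$ queries.

**Lemma 2.** *There is an absolute constant $C_1$ such that, if $\zeta\le\alpha^6/K$, then for every $p\in\mathbb R^d$ and every $v\in\mathcal B_t$,*

$$\mathbb P\big(|\hat w-\nabla g_t(v)|\le C_1\alpha\big)\ \ge\ 2^{-11}\exp\left(-\frac{3K|p-v|^2}{\alpha^2}\right).$$

*An abort counts as a failure.*

*Proof.* See Appendix B. ∎

## 5. Global decision-based attacks (GlobalDA)

### 5.1. $\ell_2$ perturbation

A nearest boundary point lies on the line through $x$ in the direction of its own normal. By Lemma 2, a rough guess of that point gives a chance of observing the direction accurately. The direction then gives a better guess.

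Fix $a=1/(16C_1+448)$. The following procedure takes an anchor $o$, a radius $R$, a guess $p$ and a relative error $\rho\in(0,1]$.

> **Algorithm 2: Step$(o,R,p,\rho)$**
>
> 1. Use coordinates with origin $o$ and unit length $R$, and use $K_R$ in place of $K$.
> 2. Set $\hat w=\operatorname{Probe}(p,a\rho)$ and draw $U$ uniformly from $[-\rho,\rho]$.
> 3. Return $p'=(\langle p,\hat w\rangle+U)\hat w$, together with $\hat w$.

**Lemma 3.** *In the coordinates of Step, put $\alpha=a\rho$. Suppose that $\operatorname{dist}(0,\mathcal B)\le1$ and $\zeta\le\alpha^6/K_R$. Let $z\in\mathcal B$ satisfy $|z|\le\operatorname{dist}(0,\mathcal B)+\alpha^2$ and $|p-z|\le\rho$. Then, with probability at least $e^{-CK_R}$,*

$$|p'-z|\le\rho/2\qquad\text{and}\qquad|\hat w-w(z)|\le\sqrt{K_R}\,\rho/8.$$

*Proof.* See Appendix C. ∎

The probability bound does not depend on $\rho$, so every halving of the error has the same price. It remains to turn a point near the boundary into an adversarial point.

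> **Algorithm 3: Land$(p,R_0)$**
>
> 1. Put $p_0=p$, $n=\lceil\log_2(2K)\rceil$ and $R_i=2^{-i}R_0$.
> 2. For $i=0,\dots,n$, set $(p_{i+1},\hat w)=\operatorname{Step}(p_i,R_i,p_i,1)$.
> 3. Return $p_{n+1}+2R_n\hat w$, using the last $\hat w$.

**Lemma 4.** *If $\operatorname{dist}(p,\mathcal B)\le R_0\le r$ and $\zeta\le a^6R_0/(4K)$, then Land returns an adversarial point within $3R_0$ of $p$ with probability at least $e^{-CK}$.*

*Proof.* See Appendix D. ∎

> **Algorithm 4: one run of GlobalDA**
>
> 1. Put $p_0=x$ and $J=\lceil\log_2(8/\varepsilon)\rceil$.
> 2. For $j=0,\dots,J-1$, let $p_{j+1}$ be the point returned by $\operatorname{Step}(x,r,p_j,2^{-j})$.
> 3. Compute $\operatorname{Land}(p_J,2^{-J}r)$ and query its label.

GlobalDA performs independent runs, discards those that abort, and returns the adversarial output closest to $x$.

**Convergence guarantees.** Our main result is the following.

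**Theorem 1.** *Let $\varepsilon,\delta\in(0,1/2]$. Suppose that (1) holds with $\operatorname{dist}(x,\mathcal B)\le r$ and $\zeta\le c\,\varepsilon^6r/K$. Using at most*

$$d\,\varepsilon^{-CK}\log(1/\delta)$$

*queries, GlobalDA returns, with probability at least $1-\delta$, an adversarial point $y$ with*

$$|y-x|\le r^*+\varepsilon r.$$

*Proof.* See Appendix E. ∎

The attack uses $O(d)$ arithmetic operations and Gaussian draws per query, and its runs can be made in parallel. The proof shows that a single run lands near *each* optimal point with probability at least $\varepsilon^{CK}$. This limits how many well-separated optimal points can exist.

**Corollary 1.** *Let $\mathcal B$ bound an $(H,S)$-regular set, with $\operatorname{dist}(x,\mathcal B)\le r$, and let $0<\varepsilon\le1/2$. The set*

$$\{z\in\mathcal B:|z-x|\le\operatorname{dist}(x,\mathcal B)+c\,\varepsilon^2r\}$$

*is covered by $\varepsilon^{-CK}$ balls of radius $\varepsilon r$. In particular, the set of nearest points has upper box dimension at most $CK$.*

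*Proof.* See Appendix E. ∎

### 5.2. $\ell_p$ perturbations and box constraints

The estimator also applies to an arbitrary convex threat set, such as an $\ell_p$ ball with $1\le p\le\infty$ intersected with the range of valid images.

**Theorem 2.** *Let $\varepsilon,\delta\in(0,1/2]$, and suppose that (1) holds with $\zeta\le c\,\varepsilon^{12}r/K$. Let $\mathcal T$ be a known closed convex set that contains $x$ and lies within $\ell_2$ distance $r$ of $x$. If $\mathcal T$ contains an adversarial point, then*

$$d\,e^{CK/\varepsilon^4}\log(1/\delta)$$

*queries suffice to find, with probability at least $1-\delta$, an adversarial point within $\ell_2$ distance $\varepsilon r$ of $\mathcal T$.*

*Proof.* See Appendix F. ∎

For an $\ell_\infty$ ball of radius $r_\infty$, one takes $r=\sqrt d\,r_\infty$. The output then exceeds the budget by at most $\varepsilon r_\infty$ per coordinate in root mean square. We do not claim that the dependence on $\varepsilon$ in Theorem 2 is optimal.

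## 6. Optimal query complexity

Consider the binary classifiers whose adversarial region is $(H,S)$-regular and at distance at most $r$ from $x$. Let $N^*$ be the least query budget with which some randomized attack, on every such classifier, returns an adversarial $y$ with $|y-x|\le r^*+\varepsilon r$ with probability at least $2/3$.

**Theorem 3.** *Suppose that $rH\ge C$, $rS\ge C$, $d\ge CK^2$ and $0<\varepsilon\le c$. Then:*

*(a) $N^*\ge c\,d$.*

*(b) $N^*\ge c\,\varepsilon^{-c\,rH}$.*

*(c) $N^*\ge c\,\varepsilon^{-c\,r^2S^2}$ if $\varepsilon\le(rS)^{-4}$.*

*(d) $N^*\ge c\exp\big(c\,(rS)^{2/3}\big)$.*

*Consequently, under these assumptions and for $\varepsilon\le K^{-2}$,*

$$c\,\big(d+\varepsilon^{-cK}\big)\ \le\ N^*\ \le\ d\,\varepsilon^{-CK}.$$

*Proof.* See Appendix G. ∎

The boundaries in (b) satisfy $\sum_i\kappa_i^2=O(r^{-2})$, so at each point only a bounded number of principal curvatures have size comparable to $1/r$. Their nearly minimal perturbations nevertheless approximate a Cantor set of dimension $\Omega(rH)$.

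The boundaries in (c) and (d) have mean curvature $O(1/r)$. Part (d) shows that a bound on mean curvature alone is insufficient even at fixed accuracy. Parts (b)–(d) remain true if queries also reveal the score and its gradient.

## 7. Conclusion

For regular boundaries, labels determine the minimal $\ell_2$ perturbation norm to within $\varepsilon r$ at a cost of $d\,\varepsilon^{-O(K)}$ queries, whether or not the input lies within the reach. In the range of Theorem 3, the exponent has exactly the order $rH+r^2S^2$.

These results concern scaling. The constants are large, and we have not tested the attack on networks. The curvature bounds are assumed on the whole boundary, and queries may leave the range of valid images. Corners where several classes meet are covered only if they fit in the band of (1). It remains open whether the product of $d$ and $\varepsilon^{-\Theta(K)}$ can be replaced by their sum.

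## Appendix

### A. Proof of Lemma 1

We use the standard description of the signed distance [19, 20]. It is $C^2$ on $\{|s|<1/\sqrt K\}$. At a point $z+uw(z)$ with $|u|<1/\sqrt K$, its value is $u$, its gradient is $w(z)$, and its Hessian has eigenvalues $0$ and $\kappa_i/(1+u\kappa_i)$.

For $|u|\le1/(2\sqrt K)$ the denominators are at least $1/2$. Hence $\|\nabla^2s\|_F\le2\sqrt K$ and

$$|\Delta s|=\left|\sum_i\kappa_i-u\sum_i\frac{\kappa_i^2}{1+u\kappa_i}\right|\le K+\sqrt K.$$

Outside this region $g$ is locally constant. Inside it,

$$\nabla^2g=\psi'(s)\nabla^2s+\psi''(s)\nabla s\nabla s^{\mathsf T},\qquad 0\le\psi'\le1,\quad|\psi''|\le6\sqrt K.$$

This gives the stated properties of $g$.

**(a)** The function $(t,v)\mapsto g_t(v)$ is $C^1$ on $[0,\infty)\times\mathbb R^d$, and

$$\partial_tg_t(v)=\tfrac12\mathbb E\,\Delta g(v+\sqrt t\,\xi),\qquad|\partial_tg_t|\le4K. \tag{2}$$

For bounded $h$, the gradient of $v\mapsto\mathbb E\,h(v+\sqrt\tau\,\xi)$ equals $\mathbb E[h(v+\sqrt\tau\,\xi)\xi]/\sqrt\tau$. Its norm is at most $\|h\|_\infty/\sqrt\tau$. Integrating (2) shows that $g_t-g$ has Lipschitz constant at most $\int_0^t4K\tau^{-1/2}\,d\tau=8K\sqrt t$.

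The second bound follows by applying the Gaussian Poincaré inequality, $\operatorname{Var}h(Y)\le t\,\mathbb E|\nabla h(Y)|^2$, to each coordinate of $\nabla g$.

**(b)** The first error has mean zero. By the Poincaré inequality and (a), its variance is at most $64Kt^2$. Replacing $g_t(v)$ by $g(v)$ adds at most $4Kt$ in $L^2$. Replacing $\nabla g_t(v)$ by $\nabla g(v)$ adds at most $8K\sqrt t\cdot\sqrt t$. The total is at most $20Kt$.

**(c)** If $g_t(v)=0$, then $\mathbb E\,g(Y)^2\le t$. By Chebyshev's inequality, $|\nabla g(Y)|=1$ with probability at least $1-16Kt$. Therefore

$$|\nabla g_t(v)|^2=\mathbb E|\nabla g(Y)|^2-\mathbb E|\nabla g(Y)-\nabla g_t(v)|^2\ge1-80Kt\ge\tfrac45.$$

The same bound holds on $\mathcal B_\tau$ for all $0\le\tau\le t$, where $\mathcal B_0=\mathcal B$. Consider the equation

$$\dot v=-\frac{\partial_\tau g_\tau(v)\,\nabla g_\tau(v)}{\max\{|\nabla g_\tau(v)|^2,1/4\}}.$$

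Its right side is continuous and has norm at most $8K$. By Peano's theorem it has solutions on $[0,t]$, forward or backward from any point.

Along a solution, $g_\tau(v(\tau))$ has derivative zero whenever $|\nabla g_\tau|\ge1/2$. It is thus constant near any time at which it vanishes, so its zero set is open and closed in $[0,t]$. Solutions therefore join every point of $\mathcal B$ to $\mathcal B_t$, and every point of $\mathcal B_t$ to $\mathcal B$, by paths of length at most $8Kt$. ∎

### B. Proof of Lemma 2

Let $P$ be the law of $(Y_1,Y_2,Y_3)$ in Probe. Let $Q$ be the corresponding law with center $v$ in place of $p$. We first find a good event under $Q$.

**Opposite labels.** Under $Q$, Lemma 1 writes $g(Y_i)/\sqrt t$ as a centered Gaussian of variance at least $1/4$ plus an error of $L^2$ norm at most $8\alpha$. The Gaussian exceeds $1/4$ with probability at least $0.3$. The error exceeds $1/8$ in absolute value with probability at most $4096\alpha^2<0.05$.

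Since $\zeta<\sqrt t/8$, we get $Q(q(Y_1)=1)\ge1/4$. Likewise $Q(q(Y_2)=-1)\ge1/4$. By independence, both hold with probability at least $1/16$.

**Normals along the arc.** The coefficients satisfy

$$\sum_i\beta_i=\sum_i\beta_i^2=1,\qquad\sum_i\beta_i'=\sum_i\beta_i\beta_i'=0,\qquad\sum_i(\beta_i')^2=\tfrac23.$$

So for each $\theta$, the vectors $Y(\theta)\sim\mathcal N(v,tI)$ and $Y'(\theta)\sim\mathcal N(0,\frac23tI)$ are independent under $Q$. It follows that

$$\mathbb E_Q|\nabla^2g(Y(\theta))\,Y'(\theta)|\le8\sqrt K\sqrt{2t/3}=8\sqrt{2/3}\,\alpha.$$

Integrating along the arc and applying Lemma 1(a) at $Y_1$ gives

$$\mathbb E_Q\sup_\theta|\nabla g(Y(\theta))-\nabla g_t(v)|\le8\alpha+\tfrac{2\pi}3\cdot8\sqrt{2/3}\,\alpha\le22\alpha.$$

Also $\sup_\theta|Y'(\theta)|\le\sum_i|Y_i-v|$, which has expectation at most $3\sqrt{td}$.

Let $E$ be the event that step 1 does not abort and

$$\sup_\theta|\nabla g(Y(\theta))-\nabla g_t(v)|\le1408\alpha,\qquad\sup_\theta|Y'(\theta)|\le192\sqrt{td}. \tag{3}$$

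Markov's inequality gives $Q(E)\ge\frac1{16}-\frac2{64}=\frac1{32}$.

**Change of center.** We have $\mathbb E_P(dQ/dP)^2=\exp(3|p-v|^2/t)$. By Cauchy–Schwarz,

$$P(E)\ge2^{-10}\exp(-3|p-v|^2/t). \tag{4}$$

**Estimating the normal.** Condition on any triple in $E$. By (3), the final endpoints $b,b'$ are at most $\alpha^6/K$ apart. Their labels imply $g(b)\ge-\zeta$ and $g(b')\le\zeta$. Thus $|g(b)|\le2\alpha^6/K$, and $w=\nabla g(b)$ is a unit vector.

Lemma 1(b), with variance $\sigma^2$, gives

$$g(b+\sigma\xi)/\sigma=\langle w,\xi\rangle+Z,\qquad\|Z\|_{L^2}\le20K\sigma+2\alpha^3=22\alpha^3.$$

The label equals $\operatorname{sign}\langle w,\xi\rangle$ whenever $|\langle w,\xi\rangle|>|Z|+\alpha^3$. The probability of a mismatch is therefore at most

$$\mathbb P(|\langle w,\xi\rangle|\le2\alpha^2)+\mathbb P(|Z|>\alpha^2)\le500\alpha^2.$$

Let $M$ count the mismatches in step 3, and let $\Xi$ be the matrix with rows $\xi_i$. Put $\mu^\circ=N^{-1}\sum_i\operatorname{sign}\langle w,\xi_i\rangle\,\xi_i$, whose mean is $\sqrt{2/\pi}\,w$. Then

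$$|\bar\mu-\mu^\circ|\le2\|\Xi\|_{\rm op}\sqrt M/N.$$

We have

$$\mathbb EM\le500\alpha^2N,\qquad\mathbb E\|\Xi\|_{\rm op}\le\sqrt N+\sqrt d\le2\sqrt N,\qquad\mathbb E|\mu^\circ-\sqrt{2/\pi}\,w|^2\le\frac dN\le\alpha^2,$$

where the middle bound is the standard one for Gaussian matrices [21]. With probability at least $1/2$, all three variables are at most six times these bounds. In that case $|\bar\mu-\sqrt{2/\pi}\,w|\le C\alpha$.

For nonzero vectors, $\big|u/|u|-u'/|u'|\big|\le2|u-u'|/|u'|$. As $\bar\mu\ne0$ almost surely, we get $|\hat w-w|\le C\alpha$. Since $b$ lies on the arc, (3) and (4) complete the proof. ∎

### C. Proof of Lemma 3

Write $K$ for $K_R$, and put $t=\alpha^2/K$ and $r_0=\operatorname{dist}(0,\mathcal B)\le1$. Let $v$ minimize $|v|^2+|v-z|^2$ over the nonempty closed set $\mathcal B_t$.

By Lemma 1(c), some point of $\mathcal B_t$ lies within $8\alpha^2$ of $z$. The minimum is therefore at most $(r_0+9\alpha^2)^2+64\alpha^4$. The same lemma gives $|v|\ge(r_0-8\alpha^2)_+$, so $|v|^2\ge r_0^2-16\alpha^2$. Hence

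$$|v-z|^2\le34\alpha^2+145\alpha^4\le36\alpha^2.$$

The gradient of $g_t$ does not vanish on $\mathcal B_t$, so the Lagrange condition reads

$$2v-z=\lambda\nabla g_t(v),\qquad|\lambda|\le2(|z|+12\alpha)\le4.$$

In particular, $|z-\lambda\nabla g_t(v)|\le12\alpha$.

We have $|p-v|\le\rho+6\alpha\le2\rho$. By Lemma 2, the event $|\hat w-\nabla g_t(v)|\le C_1\alpha$ has probability at least $2^{-11}e^{-12K/a^2}$. On this event,

$$|z-\lambda\hat w|\le(12+4C_1)\alpha\le\rho/4.$$

Thus $z$ is within $\rho/4$ of its projection $\langle z,\hat w\rangle\hat w$.

Since $|\langle z-p,\hat w\rangle|\le\rho$, the variable $U$ falls within $\rho/4$ of $\langle z-p,\hat w\rangle$ with conditional probability at least $1/8$. Then $|p'-z|\le\rho/2$.

Finally, $w(z)=\nabla g(z)$, and $\nabla g$ is $8\sqrt K$-Lipschitz. On the same event, Lemma 1(a) gives

$$|\hat w-w(z)|\le C_1\alpha+8K\sqrt t+8\sqrt K\,|v-z|\le(C_1+56)\sqrt K\,\alpha\le\sqrt K\,\rho/8.\qquad∎$$

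### D. Proof of Lemma 4

For $R\le r$ we have $K_R\le\max\{1,KR/r\}$. Also $R_0/(4K)\le R_n\le R_0/(2K)$. It follows that

$$\frac{R_i}{K_{R_i}}\ge\min\left\{R_i,\frac rK\right\}\ge\frac{R_0}{4K},\qquad\sum_{i=0}^nK_{R_i}\le n+1+2K\le5K,\qquad K_{R_n}=1.$$

The first inequality verifies the condition on $\zeta$ in Lemma 3 for every call to Step.

Suppose that $\operatorname{dist}(p_i,\mathcal B)\le R_i$. Conditionally on the past, apply Lemma 3 to a point $z_i\in\mathcal B$ nearest to $p_i$. With probability at least $e^{-CK_{R_i}}$, both of its conclusions hold. In particular $|p_{i+1}-z_i|\le R_i/2$, which continues the induction. All calls therefore succeed with probability at least $e^{-5CK}$.

The last call gives $|\hat w-w(z_n)|\le1/8$. The output is thus within $3R_n/4$ of $z_n+2R_nw(z_n)$. As $2R_n\le r/K\le1/S$, the latter point has signed distance $2R_n$. The output has signed distance at least $5R_n/4>\zeta$, so it is adversarial.

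In each call the guess equals the anchor, so $|p_{i+1}-p_i|\le R_i$. The total displacement is at most $\sum_iR_i+2R_n\le3R_0$. ∎

### E. Proofs of Theorem 1 and Corollary 1

Assume $\zeta\le(a\varepsilon/16)^6r/K$. Fix any $z\in\mathcal B$ with

$$|z-x|\le\operatorname{dist}(x,\mathcal B)+(a\varepsilon/16)^2r\qquad\text{and}\qquad|z-x|\le r. \tag{5}$$

Since $\varepsilon/16\le2^{-J}\le\varepsilon/8$, Lemma 3 applies to $z$ in iteration $j$ whenever $|p_j-z|\le2^{-j}r$. This holds for $j=0$. Hence $|p_J-z|\le2^{-J}r$ with probability at least $e^{-CKJ}$.

Lemma 4 then applies with $R_0=2^{-J}r$. Consequently, for an absolute constant $C_2$,

$$\mathbb P\big(\text{one run returns an adversarial point within }\varepsilon r/2\text{ of }z\big)\ge e^{-CK(J+1)}\ge\varepsilon^{C_2K}. \tag{6}$$

**Theorem 1.** Take $z$ nearest to $x$. We have $s(x)\le\zeta$, while every adversarial point has $s\ge-\zeta$. Since $s$ is $1$-Lipschitz,

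$$|z-x|=|s(x)|\le r^*+\zeta\le r^*+\varepsilon r/2.$$

A run satisfying the event in (6) therefore meets the required bound. Among $\lceil\varepsilon^{-C_2K}\log(1/\delta)\rceil$ runs, at least one does so with probability at least $1-\delta$.

One run costs $O\big(d/\varepsilon^2+(d+\log K)\log(K/\varepsilon)\big)$ queries. This is at most $d\,\varepsilon^{-CK}$, which proves the theorem. ∎

**Corollary 1.** Use the labels $q=1$ on $\mathcal A$ and $q=-1$ elsewhere; the proof of (6) does not use the label of $x$. Run the algorithm with radius $2r$ and accuracy $\varepsilon/2$, noting that $K_{2r}\le4K$. For small $c$, every point of the set in the corollary satisfies (5) with these parameters.

For points at pairwise distances greater than $\varepsilon r$, the events in (6) are disjoint. There are thus at most $(\varepsilon/2)^{-4C_2K}\le\varepsilon^{-CK}$ such points. A maximal family of them gives the cover. ∎

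### F. Proof of Theorem 2

Take $x=0$ and $r=1$. We prove the claim with $9\varepsilon$ in place of $\varepsilon$, which only changes the constants. Put $\alpha=a\varepsilon^2$ and $t=\alpha^2/K$, and assume $\zeta\le\alpha^6/K$. The function

$$\Phi(y)=\frac{|y|^2}2+\frac{\operatorname{dist}(y,\mathcal T)^2}{2\varepsilon^2}$$

is $C^1$, $1$-strongly convex and known to the attacker. One run does the following.

1. Set $\hat w=\operatorname{Probe}(0,\alpha)$ and draw $\hat\lambda$ uniformly from $[-6/\varepsilon,6/\varepsilon]$.
2. Let $p$ minimize $\Phi(y)-\hat\lambda\langle\hat w,y\rangle$.
3. Return $\operatorname{Land}(p,2\varepsilon)$.

The segment from $0$ to an adversarial point of $\mathcal T$ contains a point with $|s|\le\zeta$. By Lemma 1(c), some point of $\mathcal B_t$ lies within $9\alpha^2$ of $\mathcal T$, and $\Phi\le1$ there.

Let $v$ minimize $\Phi$ on $\mathcal B_t$. Then $|v|\le\sqrt2$ and $\operatorname{dist}(v,\mathcal T)\le\sqrt2\,\varepsilon$, so $|\nabla\Phi(v)|\le3/\varepsilon$. The Lagrange condition gives $\nabla\Phi(v)=\lambda\nabla g_t(v)$ with $|\lambda|\le6/\varepsilon$.

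By Lemma 2, with probability at least $2^{-11}e^{-6K/\alpha^2}\varepsilon^2/24$ we have both

$$|\hat w-\nabla g_t(v)|\le\varepsilon^2/16\qquad\text{and}\qquad|\hat\lambda-\lambda|\le\varepsilon/2.$$

Strong convexity then gives

$$|p-v|\le|\nabla\Phi(p)-\nabla\Phi(v)|=|\hat\lambda\hat w-\lambda\nabla g_t(v)|\le\varepsilon.$$

Hence $\operatorname{dist}(p,\mathcal B)\le\varepsilon+8\alpha^2\le2\varepsilon$. By Lemma 4, with conditional probability at least $e^{-CK}$, the output is adversarial and within $(\sqrt2+1+6)\varepsilon\le9\varepsilon$ of $\mathcal T$.

A run thus succeeds with probability at least $e^{-CK/\varepsilon^4}$. Success can be checked with one query, and independent repetition proves the theorem. ∎

### G. Proof of Theorem 3

Take $x=0$ and $r=1$. We use the spherical cap bound [22]: for $n$ uniform on the unit sphere of $\mathbb R^m$, a unit vector $e$ and $u\ge0$,

$$\mathbb P(\langle n,e\rangle\ge u)\le e^{-mu^2/2}. \tag{7}$$

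**Part (a).** Let $\mathcal A=\{y:\langle n,y\rangle\ge1\}$ with $n$ uniform on the unit sphere. With its coins fixed, an attack making $N$ queries has at most $2^N$ possible outputs. A successful output has norm at most $3/2$, so by (7) each one succeeds with probability at most $e^{-2d/9}$. Thus $N\ge cd$. In particular $N^*\ge1$.

**Two observations.** The remaining instances have the form $\{f\ge0\}$, extended as cylinders in unused coordinates.

*Regularity of level sets.* Let $f$ be $C^2$, with $\|\nabla^2f\|_{\rm op}\le L$ and $\|\nabla^2f\|_F\le S_0$ everywhere. Suppose that $|\nabla f|\ge1$ and $|\Delta f|\le H_0|\nabla f|$ on its nonempty zero set. Then $\{f\ge0\}$ is $(H_0+L,S_0)$-regular.

Indeed, the principal curvatures are the eigenvalues of $\nabla^2f/|\nabla f|$ restricted to the tangent space. At a zero $z$, Taylor's theorem gives $\pm f(z+u)>0$ whenever $\pm\langle w(z),u\rangle>S_0|u|^2/2$. These two regions are the required balls.

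*Hidden bumps.* Suppose that $\{f_0\ge0\}$ has no point of norm less than $1$. Let $b\ge0$ be a random function such that $\{f_0+b\ge0\}$ is always an admissible instance with $r^*<1-\varepsilon$. If each fixed point belongs to the support of $b$ with probability at most $\gamma$, then

$$N^*\ge1/(3\gamma). \tag{8}$$

To see this, fix the coins of an attack with $N\ge1$ queries and run it on $f_0$. Suppose that its queries and its output all avoid the support of $b$. Then it behaves identically on $f_0+b$, even if it sees scores and gradients, and it fails. Hence $2/3\le(N+1)\gamma\le2N\gamma$.

Fix a smooth function $\eta:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,1/2]$ and to $0$ on $[1,\infty)$.

**Part (b).** Let $k=\lfloor cH\rfloor$, which we may assume is at least $6$.

The restricted isometry theorem [23] gives $M$ vectors in $\{\pm m^{-1/2}\}^m$, any $\ell$ of which have Gram spectrum in $[3/4,5/4]$, provided that $m\ge C\ell\log M$. Apply it with $M=2^k$, $\ell=10k$ and $m=\lceil Ck^2\rceil$. Call the resulting unit vectors $n_1,\dots,n_M$. In particular, $|\langle n_i,n_l\rangle|\le1/4$ for $i\ne l$.

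*One level.* For $z\in\mathbb R^m$, define

$$P_i(z)=\big(16|\langle n_i,z\rangle-1|-2\big)_+^4+\sum_{l\ne i}\big(16\langle n_l,z\rangle-8\big)_+^4+\big(|z|^2/k-1\big)_+^4.$$

This function is $C^2$ and vanishes when $|z-n_i|\le1/8$. On $D_i=\{P_i\le1\}$ we have

$$|\langle n_i,z\rangle-1|\le\tfrac3{16},\qquad\langle n_l,z\rangle\le\tfrac9{16}\ \ (l\ne i),\qquad|z|^2\le2k.$$

The sets $D_i$ are therefore disjoint. We claim that on $D_i$,

$$|\nabla P_i|\le C,\qquad\|\nabla^2P_i\|_F\le C,\qquad|\Delta P_i|\le Ck. \tag{9}$$

For the first term of $P_i$ this is immediate. The third term has a bounded gradient, and its Hessian is a bounded rank-one matrix plus $O(1/k)$ times the identity. It satisfies (9) because $m=O(k^2)$.

For the middle term, put $e_l=(16\langle n_l,z\rangle-8)_+$, so that $\sum_{l\ne i}e_l^4\le1$. Fewer than $10k$ of these numbers are positive. Otherwise, some $10k$ indices would give

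$$\frac{10k}4<\sum_l\langle n_l,z\rangle^2\le\frac54|z|^2\le\frac{10k}4.$$

The gradient and Hessian of the middle term are constant multiples of $\sum_le_l^3n_l$ and $\sum_le_l^2n_ln_l^{\mathsf T}$. The Gram bound gives

$$\Big|\sum_le_l^3n_l\Big|^2\le\frac54\sum_le_l^6\le\frac54,\qquad\Big\|\sum_le_l^2n_ln_l^{\mathsf T}\Big\|_F\le\frac54\Big(\sum_le_l^4\Big)^{1/2}\le\frac54.$$

The trace of the latter matrix is $\sum_le_l^2\le\sqrt{10k}$. This proves (9).

*Nesting the levels.* Let $J$ be the largest integer with $100^{-J}\ge2\varepsilon$. Consider words over $\{1,\dots,M\}$ of length at most $J$. Put $z_\varnothing=0$ and $\Psi_\varnothing=0$. For a word $u$ of length $j\ge1$, with parent $u^-$ and last letter $i$, define

$$z_u=z_{u^-}+10^{-j}n_i,\qquad\Psi_u(z)=4\Psi_{u^-}(z)+P_i\big(10^j(z-z_{u^-})\big),$$

$$V_u=\{\Psi_u\le1\},\qquad\chi_u=\eta\circ\Psi_u.$$

On $V_u$ we have $\Psi_{u^-}\le1/4$ and $10^j(z-z_{u^-})\in D_i$. Thus $V_u\subset V_{u^-}$, distinct words of equal length have disjoint sets $V_u$, and $\chi_{u^-}=1$ in a neighborhood of $V_u$.

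Unrolling the recursion for $\Psi_u$ and applying (9) produces geometric sums with ratios $4/10$ and $4/100$. Since $\chi_u$ is supported in $V_u$, we obtain, everywhere,

$$|\nabla\chi_u|\le C\,10^j,\qquad\|\nabla^2\chi_u\|_F\le C\,100^j,\qquad|\Delta\chi_u|\le Ck\,100^j. \tag{10}$$

The function

$$L_u(z)=\tfrac12|z-z_u|^2-\tfrac12|z-z_{u^-}|^2$$

is affine, has gradient norm $10^{-j}$, and satisfies $|L_u|\le100^{-j}$ on $V_u$. Set

$$h=\sum_{1\le|u|\le J}\chi_uL_u.$$

Then $|h|\le1/99$.

Fix $z$. The nonempty words $u$ with $z\in V_u$ form a chain. If there are none, $h$ vanishes near $z$. Otherwise, let $u$ be the longest. Near $z$, the cutoffs of its proper ancestors equal $1$, and all cutoffs outside the chain vanish. So $h$ equals $\chi_uL_u$ plus an affine function there. By (10),

$$\|\nabla^2h\|_F\le C,\qquad|\Delta h|\le Ck,$$

with constants independent of $J$. The sum also telescopes:

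$$|z|^2+2h(z)=(1-\chi_u(z))\,|z-z_{u^-}|^2+\chi_u(z)\,|z-z_u|^2. \tag{11}$$

Hence $|z|^2+2h(z)\ge0$ everywhere.

Now let $u$ have length $J$. Since $\sum_{l\ge1}10^{-l}<1/8$, every penalty in $\Psi_u(z_u)$ vanishes. Thus $\chi_u(z_u)=1$, and (11) gives $|z_u|^2+2h(z_u)=0$.

*The instances.* On $\mathbb R^m\times\mathbb R$, put

$$f_0(z,\tau)=\tau^2-1-2h(z),\qquad b(z,\tau)=2\cdot100^{-J}\chi_u(z),$$

where $u$ is a uniformly random word of length $J$. The function $f_0+b$ is negative for $|\tau|\le1/2$, so its gradient has norm at least $1$ on its zero set. By (10) and the first observation, every instance is $(Ck,C)$-regular. It is therefore $(H,S)$-regular, for a suitable choice of the constants in $k$ and in the theorem.

If $f_0(z,\tau)\ge0$, then $|z|^2+\tau^2\ge1+|z|^2+2h(z)\ge1$. In contrast, $f_0+b$ has a zero above $z_u$ with squared norm $1-2\cdot100^{-J}$. Hence $r^*\le1-2\varepsilon$.

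The $2^{kJ}$ possible supports are disjoint, and $J\ge c\log(1/\varepsilon)$. Inequality (8) proves (b).

**Part (c).** Now let $m=\lfloor cS^2\rfloor$, with $c\le1/4$; we may assume $m\ge8$. On $\mathbb R^m\times\mathbb R^m$, put

$$f_0(y,z)=|y|^2-|z|^2-1.$$

This function is harmonic, and its zero set is asymptotic to the cone of Simons [24]. The set $\{f_0\ge0\}$ has no point of norm less than $1$.

Let $\rho=\sqrt{m\varepsilon}$. Since $\varepsilon\le S^{-4}\le1/(16m^2)$, we have $2\rho\le\varepsilon^{1/4}$. By a volume comparison, the unit ball of $\mathbb R^{m-1}$ contains at least $(2\rho)^{-(m-1)}$ points at pairwise distances greater than $2\rho$. Lift them to the unit sphere of $\mathbb R^m$, choose one of them, $n$, uniformly, and set

$$b(y,z)=3\varepsilon\,\eta\left(\frac{|y-n|^2+|z|^2}{\rho^2}\right).$$

Then $|\nabla b|\le C\sqrt\varepsilon$ and $\|\nabla^2b\|_{\rm op}\le C/m$. So $f=f_0+b$ satisfies

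$$\|\nabla^2f\|_{\rm op}\le C,\qquad\|\nabla^2f\|_F\le C\sqrt m,\qquad|\Delta f|\le C.$$

On its zero set $|y|^2\ge1-3\varepsilon$. For small $\varepsilon$, this gives

$$|\nabla f|\ge2|(y,z)|-C\sqrt\varepsilon\ge\max\{1,|(y,z)|\}. \tag{12}$$

Each instance is thus $(C,C\sqrt m)$-regular, and hence $(H,S)$-regular.

We have $f(0)<0$. At $((1-\frac32\varepsilon)n,0)$ we have $b=3\varepsilon$ and $f=\frac94\varepsilon^2>0$, so $r^*<1-\varepsilon$. There are at least $\varepsilon^{-(m-1)/4}$ disjoint supports, and (8) proves (c).

**Part (d).** Keep the same $m$ and $f_0$, and put $\Lambda=m^{1/3}\ge2$. For $n$ uniform on the unit sphere of $\mathbb R^m$, set

$$b(y,z)=3\varepsilon\,\eta\big(4(\langle n,y\rangle-1)^2\big)\,\eta\big(|(y,z)|^2/\Lambda^2\big).$$

The gradient of $b$ and the operator norm of its Hessian are at most $C\varepsilon$. The two Hessian norm bounds in (c) therefore still hold, as do (12) and $r^*<1-\varepsilon$.

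Where $|(y,z)|^2<\Lambda^2/2$, the last factor of $b$ is constant and $|\Delta f|\le C$. Elsewhere $|\Delta f|\le C+Cm/\Lambda^2\le C\Lambda$. By (12), $|\Delta f|\le C|\nabla f|$ on the whole zero set. Each instance is again $(C,C\sqrt m)$-regular.

A point in the support of $b$ satisfies $|y|\le\Lambda$ and $\langle n,y\rangle\ge1/2$. By (7), a fixed point does so with probability at most

$$e^{-m/(8\Lambda^2)}=e^{-m^{1/3}/8}.$$

Inequality (8) proves (d).

Finally, $\varepsilon\le K^{-2}$ implies $\varepsilon\le S^{-4}$. Parts (a)–(c), together with Theorem 1, give the two-sided bound. ∎
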